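# How Large Must a Unimodal Lattice Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a lattice global optimization network (GON) needs in order to fit a function that really is unimodal. An unconstrained lattice fits a Lipschitz function of $D\ge2$ inputs to accuracy $\varepsilon$ with $O(\varepsilon^{-D})$ parameters. We show that a unimodal lattice, with arbitrary monotonic calibrators, needs $\Theta(\varepsilon^{-2D})$ parameters in the uniform norm and $\Theta(\varepsilon^{-(D+1)})$ in every $L^p$ with $1\le p<\infty$. The latter size also suffices to fit *every* Lipschitz function in $L^p$, with the predicted maximizer at any prescribed point. The lower bounds come from a diffusion hidden in the unimodality constraints, for which we prove a Harnack inequality. A lattice in polar coordinates avoids the loss.

## 1 Introduction

We study the cost of approximating a unimodal function $f:[0,1]^D\to\mathbb R$ by a model that is constrained to have one peak. Here *unimodal* means non-increasing along every ray from some maximizer. Concave functions are examples, as are functions with many narrow ridges running out from the peak.

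Zhao, Louidor, Mangylov and Gupta (2022) introduced GONs for predicting maximizers from data. The GONs in their experiments pass each input through a monotonic calibrator and then apply unimodal lattices, which are multilinearly interpolated look-up tables. They found linear inequalities that characterize when a lattice is unimodal.

Since these inequalities are exact, one might expect them to cost nothing when $f$ is unimodal. This is what happens for monotonicity: sampling a monotonic function on a grid gives a monotonic lattice. We show that unimodality behaves differently, and we find the exact order of its cost (Table 1).

**Table 1:** Worst-case number of lattice parameters for error $\varepsilon$ on Lipschitz targets.

| Model | Targets | Uniform norm | $L^p$, $1\le p<\infty$ |
|---|---|---|---|
| Unconstrained lattice (standard) | all | $O(\varepsilon^{-D})$ | $O(\varepsilon^{-D})$ |
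| Lattice GON | unimodal | $\Theta(\varepsilon^{-2D})$ | $\Theta(\varepsilon^{-(D+1)})$ |
| Lattice GON | all | – | $\Theta(\varepsilon^{-(D+1)})$ |
| Lattice GON, bounded calibrator slope ratio | unimodal | $\Theta(\varepsilon^{-2D})$ | $\Theta(\varepsilon^{-2D})$ |
| Polar lattice GON | unimodal | $O(\varepsilon^{-D})$ | $O(\varepsilon^{-D})$ |

The lower bounds allow the calibrators, the predicted maximizer, and the number of keypoints on each axis to be tailored to the target. They assume no bound on the parameter values.

## 2 Related Work

Our results connect *(i)* approximation under shape constraints with *(ii)* numerical diffusion on grids.

### 2.1 Closest Related Work on Shape-Constrained Approximation

Gupta et al. (2016) developed calibrated monotonic lattices, and Gupta et al. (2020) gave sufficient constraints for unimodality. Zhao et al. (2022) gave the exact constraints and observed that their construction is universal for continuous one-dimensional GONs. We know of no earlier approximation rate or lower bound for unimodal lattices with $D\ge2$.

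Choné and Le Meur (2001) proved that convex piecewise linear finite elements fail to approximate some convex functions on many families of meshes. Unimodal lattices do converge, so the obstruction here is one of rate. Park and Kim (2026) approximate Lipschitz quasiconvex functions uniformly by quasiconvex networks with $O(\varepsilon^{-(D+1)})$ parameters. Up to sign, their targets form a subclass of ours. Our $\varepsilon^{-2D}$ lower bound already holds for one concave function, so it separates lattice GONs from their architecture.

### 2.2 Closest Related Work on Numerical Diffusion

Monotone schemes for transport converge with sharp order $1/2$ (Tang and Teng, 1995). Delarue and Lagoutière (2011) explained this order for the upwind scheme by a Markov chain that fluctuates around the characteristics. Our square root has the same origin. Those results concern the output of a given scheme, whereas we bound the best element of a constraint set after arbitrary coordinatewise changes of variables.

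We also borrow the extension formula of McShane (1934), the two-point method of Le Cam (1973), and the familiar quantize-then-memorize approach to $L^p$ approximation (e.g. Park et al., 2021). The test function behind our Harnack inequality is modeled on those used for nonnegative solutions of adjoint elliptic equations (Fabes and Stroock, 1984).

## 3 The Size of a Lattice GON

All proofs are in Appendix A. Throughout, $D\ge2$, and constants depend only on $D$ unless stated otherwise.

### 3.1 Definitions

Fix integers $n_1,\dots,n_D\ge1$. A *lattice* is a continuous function $u$ on $\prod_d[-n_d,n_d]$ that is multilinear on each integer unit cube. Its parameters are the vertex values $\theta(v)=u(v)$, and its *size* is $\prod_d(2n_d+1)$. It is *unimodal* if $u(ty)\ge u(y)$ for all $y$ and all $t\in[0,1]$.

By Lemma 1 of Zhao et al. (2022), $u$ is unimodal if and only if

$$\sum_{d=1}^D v_d\,\nabla_d^{\pm}\theta(v)\le0 \tag{1}$$

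at every vertex $v$. Here $\nabla_d^+\theta(v)=\theta(v+e_d)-\theta(v)$ and $\nabla_d^-\theta(v)=\theta(v)-\theta(v-e_d)$. The signs are chosen separately for each $d$, in all ways that stay inside the lattice.

A *lattice GON* is a function $h(x)=u(c_1(x_1),\dots,c_D(x_D))$, where $u$ is a unimodal lattice and each calibrator $c_d:[0,1]\to[-n_d,n_d]$ is continuous, strictly increasing, and has $0$ in its image. Decreasing calibrators reduce to this case by reflecting $u$. The predicted maximizer is $\hat x=c^{-1}(0)$, and the size of $h$ is the size of $u$. As in the experiments of Zhao et al., there is no further invertible layer. Our upper bounds use piecewise linear calibrators (PLFs) with $O(1/\varepsilon)$ keypoints, so counting those would change nothing.

Let $\mathcal F$ be the class of functions on $[0,1]^D$ that are 1-Lipschitz for $\|\cdot\|_1$, and let $\mathcal U\subset\mathcal F$ be the unimodal ones. Let $P_p(\mathcal G,\varepsilon)$ be the least $P$ such that every $f\in\mathcal G$ is within $\varepsilon$ in $L^p$ of a lattice GON of size at most $P$.

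### 3.2 Main Result

**Theorem 1:** As $\varepsilon\to0$,
$$P_\infty(\mathcal U,\varepsilon)\asymp\varepsilon^{-2D},\qquad P_p(\mathcal U,\varepsilon)\asymp P_p(\mathcal F,\varepsilon)\asymp\varepsilon^{-(D+1)}\quad(1\le p<\infty).$$

The first statement follows from Props. 1 and 2 below. The second follows from Props. 3 and 5.

## 4 Uniform Approximation

In the positive orthant, (1) with all signs $+$ reads
$$\theta(v)\ge\sum_d\frac{v_d}{\|v\|_1}\theta(v+e_d).$$
Thus $\theta$ is superharmonic for the Pólya urn. Over $n$ draws, an urn holding about $n$ balls strays about $\sqrt n$ cells from its ray. This suggests that a unimodal lattice resolves angles only down to $n^{-1/2}$.

### 4.1 Unimodal Lattices Are Universal

Smoothing the target at that scale gives the upper bound.

**Prop. 1:** For every $f\in\mathcal U$ and $n\ge1$ there is a lattice GON $h$ with affine calibrators and $n_1=\dots=n_D=n$ such that $\|h-f\|_\infty\le4D/\sqrt n$. Every continuous unimodal function is a uniform limit of such GONs.

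### 4.2 No Calibrator Improves the Rate

The backward differences in (1) lead to the following inequality.

**Lemma 1:** Let $u$ be a unimodal lattice, and let $(N,z)$ be a point of its domain whose first coordinate is an integer $N\ge0$. If $p\in[0,1]$ and $B_p\sim\mathrm{Bin}(N,p)$, then $u(N,z)\le\mathbb E\,u(B_p,pz)$.

To follow a thin diagonal ridge, the inverse calibrator would have to estimate a function of $p$ from $B_p$ more accurately than is statistically possible.

**Prop. 2:** Let $q>0$ and $f_q(x)=-(\max_dx_d-\min_dx_d)^q$. Every lattice GON satisfies
$$\|h-f_q\|_\infty\ge\tfrac18\,(24\sqrt{n_d})^{-q}\qquad\text{for every }d.$$

The function $f_1$ is concave and lies in $\mathcal U$, and it forces $n_d\ge(192\varepsilon)^{-2}$ on every axis. Smoothness does not remove the loss. For $D=2$, the quadratic $-(x_1-x_2)^2$ needs at least order $1/\varepsilon$ keypoints per axis, while plain interpolation needs order $1/\sqrt\varepsilon$. The tied maximizers are inessential, since subtracting $\eta\|x\|_1$ breaks the tie and changes the error by at most $D\eta$.

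## 5 Approximation in the Mean

GONs are trained by squared error, which ignores sets of small measure. Flexible calibrators can exploit this.

### 5.1 Lattice GONs Can Memorize

**Prop. 3:** Fix $\hat x\in[0,1]^D$ and an integer $M\ge1$. Consider lattice GONs with unique maximizer $\hat x$ and
$$(n_1,\dots,n_D)=(3M,\ 14M^2+M,\ M+1,\dots,M+1),$$
so that the size is $O(M^{D+1})$.

(a) Suppose each $Y_d\subset[0,1]\setminus\{\hat x_d\}$ has at most $M$ points on each side of $\hat x_d$. Then such a GON interpolates any real labels on $Y_1\times\dots\times Y_D$.

(b) For every $f\in\mathcal F$ and $1\le p<\infty$, some such GON has $\|h-f\|_p\le D/M$.

At this size, therefore, a small squared error places no restriction on the predicted maximizer.

### 5.2 A Harnack Inequality

To show that Prop. 3 is optimal we must control $u$ at isolated points, since the calibrators can send nearly all of the input mass close to a finite grid. Every unimodal lattice extends to a unimodal lattice on $\mathbb R^D$ (Appendix A.1). For this extension, define the *drop* along the ray through $y$ by
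$$\Delta(y,s)=u(e^{-s}y)-u(e^sy)\ge0.$$

**Lemma 2:** Let $y\in(0,\infty)^D$, $0<s\le\frac12$ and $w\ge1$, and suppose $2^{13}w^2\le y_ds$. Then:

(a) $\Delta(y+te_d,s/2)\le128\,\Delta(y,s)$ for $|t|\le w$.

(b) On $[-w,w]$, the function $t\mapsto u(y+te_d)$ is within $129\,\Delta(y,s)$ of an affine function.

So the drop along one ray segment that crosses $L$ cells controls $u$ over a width of order $\sqrt L$ cells. General unimodal functions obey no such bound, because their rays are constrained independently.

### 5.3 The Extra Dimension Is Necessary

Lemma 2 limits how often a level set can oscillate near a ray. Averaging over rays gives a sharp bound for checkerboard patterns.

**Prop. 4:** There are $\eta,\kappa>0$ with the following property. Let $u$ be a unimodal lattice, let $a\in\mathbb R$, and let $y_{d,1}<\dots<y_{d,M}$ lie in $[-n_d,n_d]$ for each $d$. Suppose
$$(-1)^{i_1+\dots+i_D}\big(u(y_{1,i_1},\dots,y_{D,i_D})-a\big)>0$$
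for all but $\eta M^D$ indices. Then $u$ has size at least $\kappa M^{D+1}$.

Some unimodal functions form a checkerboard on geometrically spaced grids, which gives the next bound.

**Prop. 5:** For small $\varepsilon$, $P_1(\mathcal U,\varepsilon)\ge\varepsilon^{-(D+1)}/C$.

Thus unimodal targets are, in the worst case, as expensive in $L^p$ as arbitrary ones. Moreover, the saving over $\varepsilon^{-2D}$ requires increasingly uneven calibrators.

**Prop. 6:** Fix $\Lambda\ge1$, and allow only PLF calibrators whose largest slope is at most $\Lambda$ times their smallest. Then the size needed for $\mathcal U$ is $\Theta(\varepsilon^{-2D})$ in every $L^p$, $1\le p\le\infty$, with constants depending on $D$ and $\Lambda$.

## 6 Polar Lattices

The loss disappears if the grid lines follow the rays. On $[-1,1]^D$ define
$$u(y)=T\big(\|y\|_\infty,\ y/\|y\|_\infty\big),$$
where $T$ is a multilinearly interpolated table of mesh $1/m$ on $[0,1]\times\partial[-1,1]^D$. Constrain the entries to be non-increasing in the first index and all equal at first index $0$, and take that common value as $u(0)$. Each constraint is linear and involves two parameters. We call $u$ a *polar lattice*.

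**Prop. 7:** A polar lattice is unimodal and has at most $2D(m+1)(2m+1)^{D-1}$ parameters. Every $f\in\mathcal U$ is uniformly within $D/m$ of a polar lattice composed with affine calibrators.

The predicted maximizer is still found by inverting $D$ calibrators.

## 7 Conclusions

Exact unimodality constraints on a Cartesian lattice square the number of parameters needed for uniform approximation. In the mean they cost exactly one extra dimension, and a model of that size can fit any Lipschitz target with any predicted maximizer. These are worst-case results about fine lattices, so they do not conflict with the good performance that Zhao et al. report for very coarse ones. They do suggest that refining a GON calls for regularized calibrators and a grid aligned with the rays.

## Appendix A: Proofs

The constant $C$ may change from line to line.

### A.1 Targets and Lattices Extend to $\mathbb R^D$

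*Targets.* Let $f$ be unimodal about $0$ on a compact convex set $H\ni0$, and put
$$f^L(x)=\sup_{a\in H}\big(f(a)-L\|x-a\|_1\big).$$
This function is $L$-Lipschitz on $\mathbb R^D$. It equals $f$ on $H$ if $f$ is $L$-Lipschitz, and it tends to $f$ uniformly on $H$ as $L\to\infty$ if $f$ is continuous. It is also unimodal, because for $t\in[0,1]$ and $a\in H$,
$$f^L(tx)\ge f(ta)-Lt\|x-a\|_1\ge f(a)-L\|x-a\|_1.$$

*Lattices.* Let $\Pi$ clip each coordinate to $[-n_d,n_d]$. The function $u(\Pi y)-K\sum_d(|y_d|-n_d)_+$ extends $u$ and is multilinear on every integer unit cube. Outside the original box, the $\tau$-derivative of its first term along $e^\tau y$ is uniformly bounded, and that of its second term is at most $-K$. So the extension is unimodal for large $K$.

### A.2 Gamma Smoothing Gives a Unimodal Lattice (Prop. 1)

Let $f$ be unimodal about $x^*$, and extend it by A.1. Put $F(y)=nf(x^*+y/n)$, which is 1-Lipschitz and unimodal about $0$.

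Let $\Gamma_k$ be a sum of $k$ independent standard exponentials. For Lipschitz $\varphi$ and $k\ge1$, integration by parts in the last exponential gives
$$\mathbb E\varphi(\Gamma_k)-\mathbb E\varphi(\Gamma_{k-1})=\mathbb E\varphi'(\Gamma_k).$$
Comparing densities gives $k\,\mathbb E\varphi'(\Gamma_{k+1})=\mathbb E[\Gamma_k\varphi'(\Gamma_k)]$.

For a vertex $v$, let $Z$ have independent coordinates distributed as $\operatorname{sign}(v_d)\Gamma_{|v_d|}$, and set $m(v)=\mathbb EF(Z)$. Note that $\mathbb E|Z_d-v_d|\le\sqrt{|v_d|}$.

To evaluate (1), we may reflect so that $v\ge0$ and restrict $F$ to the coordinates with $v_d>0$. There $Z$ has a density, and $Z\cdot\nabla F(Z)\le0$ almost surely. The two identities give
$$v_d\nabla_d^+m(v)=\mathbb E[Z_d\,\partial_dF(Z)],\qquad v_d\nabla_d^-m(v)=\mathbb E[v_d\,\partial_dF(Z)].$$
Since $|\partial_dF|\le1$, every choice of signs has $\sum_dv_d\nabla_d^\pm m(v)\le\sum_d\sqrt{v_d}$.

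Define $\rho(0)=0$ and $\rho(k)-\rho(k-1)=\max(1,k-1)^{-1/2}$. Then $\rho(k)\le2\sqrt k$, and $k\nabla^\pm\rho(k)\ge\sqrt k$ for $k\ge1$. Hence
$$\theta(v)=m(v)-\sum_d\rho(|v_d|)$$
satisfies (1), and $|\theta(v)-F(v)|\le3D\sqrt n$. Interpolation adds an error of at most $D/2$. Divide by $n$ and take $c_d(x_d)=n(x_d-x_d^*)$ to get the first claim. The second follows from A.1. ∎

### A.3 Binomial Thinning Cannot Lower a Unimodal Lattice (Lemma 1)

Put $\vartheta_k(p)=u(k,pz)$ and $\varphi(p)=\mathbb E\vartheta_{B_p}(p)$. Then $\varphi$ is continuous and piecewise polynomial. Differentiating the binomial weights gives, for all but finitely many $p$,
$$p\varphi'(p)=\sum_{k=0}^N\Pr(B_p=k)\Big[k\big(\vartheta_k(p)-\vartheta_{k-1}(p)\big)+p\vartheta_k'(p)\Big].$$
For $k\ge1$, the bracket is the limit as $\xi\uparrow k$ of the radial derivative $\frac{d}{dt}u(t\xi,tpz)|_{t=1}$. For $k=0$, it is that derivative at $\xi=0$. So every bracket is nonpositive, and $\varphi(p)\ge\varphi(1)=u(N,z)$. ∎

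### A.4 A Diagonal Ridge Is Hard for Every Calibrator (Prop. 2)

By symmetry take $d=1$. The target is invariant under $x\mapsto\mathbf 1-x$, so we may assume $\hat x_1\le\frac12$. Fix $\varepsilon>\|h-f_q\|_\infty$ and put $r=(8\varepsilon)^{1/q}$. Let $N=\lfloor c_1(1)\rfloor\le n_1$, and let $a_k=c_1^{-1}(k)$ for $0\le k\le N$.

On $[a_N,1]$, the function $h$ is monotonic in $x_1$ when the other inputs are fixed. Fix them at the midpoint of this interval, and compare the value at the midpoint with those at the two ends. This gives $((1-a_N)/2)^q\le2\varepsilon$, so $1-a_N\le2r$.

Let $z=(c_j(a_N))_{j\ge2}$ and $b_j(p)=c_j^{-1}(pz_j)$. By Lemma 1,
$$-\varepsilon\le h(a_N,\dots,a_N)\le\mathbb E\,h\big(a_{B_p},b_2(p),\dots,b_D(p)\big)\le\varepsilon-\mathbb E|a_{B_p}-b_2(p)|^q.$$
By Markov's inequality, the set $S_p=\{k:|a_k-b_2(p)|\le r\}$ has probability at least $\frac34$ under $\mathrm{Bin}(N,p)$. In particular $|a_0-b_2(0)|\le r$. If the laws for $p$ and $p'$ have total variation distance below $\frac12$, then $S_p$ meets $S_{p'}$, so $|b_2(p)-b_2(p')|\le2r$.

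For $p=\sin^2\phi$ and $p'=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$, the two laws have Hellinger affinity $\cos^N(\phi-\phi')$. Their total variation distance is therefore at most
$$\big(1-\cos^{2N}(\phi-\phi')\big)^{1/2}\le\sqrt N\,|\phi-\phi'|.$$
Cut $[0,\pi/2]$ into $J=\lfloor\pi\sqrt N\rfloor+1$ equal steps. Since $b_2(1)=a_N$,
$$\tfrac12\le1-a_0\le2r+2rJ+r\le12r\sqrt{n_1}.$$
Solving for $\varepsilon$ gives the claim. ∎

### A.5 A Unimodal Lattice Can Store Arbitrary Labels (Prop. 3)

Put $J=14M^2$. For a vertex $v$, write $i=|v_1|$, $j=|v_2|$ and $t=(j-J)/(2M)$. Set $\theta^0(v)=2$ if $j<J$. If $j\ge J$, so that $t\in[0,\frac12]$, set
$$\theta^0(v)=\begin{cases}1-t,& i\equiv0 \pmod 3,\\ 0,& i\equiv1\pmod 3,\\ -1-t,& i\equiv2\pmod 3.\end{cases}$$

Consider (1) at a vertex with $j\ge J$. Only its first two terms can be nonzero.

- If $i\equiv1$, the first term is at most $-\frac12$ and the second is at most $0$.
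- Otherwise the first term is at most $2i\le6M$, and the second is at most $-J/(2M)=-7M$.

So all these constraints have slack at least $\frac12$. At vertices with $j<J$, every term vanishes except the outward difference at $j=J-1$, which is strictly negative.

It follows that for any array $\ell$ supported on $\{j\ge J\}$, the array $K\theta^0+\ell$ satisfies (1) when $K$ is large. Subtracting the lattice function $\|y\|_1$ makes $0$ the unique maximizer. We can thus assign arbitrary values at the vertices with
$$|v_1|\in\{1,4,\dots,3M-2\},\quad|v_2|\in\{J,\dots,J+M-1\},\quad|v_d|\in\{1,\dots,M\}\ \ (d\ge3),$$
because $\theta^0$ vanishes there. Choose increasing PLFs that send $\hat x_d$ to $0$ and $Y_d$ into these values. This proves (a).

For (b), cut the $d$th axis at $\hat x_d$ and at the multiples of $1/M$. Let $Y_d$ consist of the midpoints of the pieces, and interpolate $f$ by (a). Replace $c_d$ by the step function that takes its midpoint value on each piece. The resulting model is within $D/(2M)$ of $f$ almost everywhere. Each step function is an almost everywhere limit of admissible PLFs that vanish at $\hat x_d$ and have $O(M)$ keypoints. Since $u$ is bounded and continuous, dominated convergence finishes the proof. ∎

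### A.6 One Ray Controls Its Neighbors (Lemma 2)

Take $d=1$, and write $y=(N,z)$ and $\Delta=\Delta(y,s)$. Fix $N'$ with $|N'-N|\le w$, and put $R=16w$. The hypotheses give
$$R\ge16,\qquad32R^2\le Ns,\qquad R\le N/1024.$$
Statements involving $\tau$-derivatives below hold for almost every $\tau$.

**Step 1: An identity for the radial derivative.** For integers $k\ge0$, put $\theta_k(\tau)=u(k,e^\tau z)$ and $\sigma_k=\theta_{k+1}-\theta_k$. For $k\ge1$ define
$$g_k^+=-\theta_k'-k\sigma_k,\qquad g_k^-=-\theta_k'-k\sigma_{k-1}.$$
Let $G(\xi,\tau)=-(\xi\partial_\xi+\partial_\tau)\,u(\xi,e^\tau z)$, which is nonnegative by unimodality. For $k<\xi<k+1$,
$$G(\xi,\tau)=(k+1-\xi)g_k^++(\xi-k)g_{k+1}^-,$$
so $g_k^\pm\ge0$. Introduce the weights
$$\omega_k^+(\beta)=(k+1-\beta e^\tau)\mathbf 1_{\{k<\beta e^\tau<k+1\}},\qquad\omega_k^-(\beta)=(\beta e^\tau-k+1)\mathbf 1_{\{k-1<\beta e^\tau<k\}}.$$
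For $\beta\in\{N,N'\}$ and $|\tau|\le s$ we then have
$$\sum_{k,\pm}g_k^\pm\,\omega_k^\pm(\beta)=-\frac d{d\tau}u(e^\tau\beta,e^\tau z). \tag{2}$$

Let $\psi_k(\tau)$ be Lipschitz in $\tau$, compactly supported in $(k,\tau)$, and zero for $k\le2$. Define
$$L^\pm\psi_k=\pm\psi_k'+(k\pm1)(\psi_{k\pm1}-\psi_k).$$
We claim that
$$\sum_{k,\pm}\int g_k^\pm\,L^\pm\psi_k\,d\tau=0. \tag{3}$$
Put $\chi_k=(k+1)\psi_{k+1}-k\psi_k$. The summed integrand equals
$$\sum_k\big[(g_k^+-g_k^-)(\psi_k'-\psi_k)+(g_k^+-g_{k+1}^-)\chi_k\big].$$
From the definitions, $g_k^+-g_k^-=-k(\sigma_k-\sigma_{k-1})$ and $g_k^+-g_{k+1}^-=\sigma_k'+\sigma_k$. Summation by parts turns the last display into
$$\sum_k\big[\sigma_k(\chi_k'-\chi_k)+(\sigma_k'+\sigma_k)\chi_k\big]=\sum_k(\sigma_k\chi_k)',$$
which integrates to zero.

**Step 2: The test function.** Let
$$A(\beta)=\Big(1-\frac{|\beta-N|}R\Big)_+^2+\frac{\min(|\beta-N'|,2R)}{16R}-\frac14.$$
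Write $\gamma=e^{-\tau}$ and $b=k\gamma$. Set $\varphi_k(\tau)=A(b)-(\tau/s)^2$ and $\psi_k=(\varphi_k)_+$. Then $\varphi>0$ on
$$E=\{(k,\tau):|b-N|\le R/4,\ |\tau|\le s/2\}.$$

Where $\varphi_k(\tau)\le0$, we have $L^\pm\psi_k\ge0$. Now suppose $\varphi_k(\tau)>0$, so that $L^\pm\psi_k\ge L^\pm\varphi_k$. Then $|\tau|<s$ and $|b-N|<0.65R$. Hence $\gamma\in[\frac12,2]$ and $[b-\gamma,b+\gamma]\subset(N-R,N+R)$. On the latter interval $|A'|\le3/R$ and, as a measure,
$$A''=\frac2{R^2}-\frac4R\delta_N+\frac1{8R}\delta_{N'}.$$

Direct computation gives
$$L^\pm\varphi_k=(k\pm1)\big[A(b\pm\gamma)-A(b)\mp\gamma A'(b)\big]+\gamma A'(b)\mp2\tau/s^2.$$
By Taylor's formula, the bracket equals
$$\frac{\gamma^2}{R^2}-\frac{4\gamma}R\,\omega_k^\pm(N)+\frac\gamma{8R}\,\omega_k^\pm(N').$$
Also $(k\pm1)\gamma\in[N/2,2N]$, and each of $|\gamma A'(b)|\le 6/R$ and $2|\tau|/s^2\le 2/s$ is at most $N/(16R^2)$. Therefore, wherever $\varphi>0$,
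$$L^\pm\psi_k\ge\frac N{8R^2}-\frac{8N}R\,\omega_k^\pm(N)+\frac N{16R}\,\omega_k^\pm(N').$$

If $|\tau|\le s/2$ and $\omega_k^\pm(N')\ne0$, then $|b-N|\le\gamma+w\le R/4$, so $(k,\tau)\in E$. Let $m=\sum_k\int\mathbf 1_E\,(g_k^++g_k^-)\,d\tau$. Substituting into (3) and using (2),
$$\frac N{8R^2}\,m+\frac N{16R}\,\Delta\big((N',z),s/2\big)\le\frac{8N}R\,\Delta.$$
This proves (a). It also gives $m\le64R\Delta=2^{10}w\Delta$.

**Step 3: Flatness.** Choose $|\tau|\le s/2$ at which the sum of $g_k^++g_k^-$ over $(k,\tau)\in E$ is at most $m/s$. The function $\beta\mapsto u(e^\tau\beta,e^\tau z)$ is piecewise linear, and its slope jumps by $(g_k^--g_k^+)/b$ at $\beta=b=ke^{-\tau}$. On $[N-w,N+w]$ the absolute values of these jumps sum to at most $2m/(Ns)$. So on that interval the function is within $2wm/(Ns)\le\Delta/4$ of an affine function. By (a), it is also within $128\Delta$ of $u(\beta,z)$. This proves (b). ∎

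### A.7 A Ray Meets Few Sign Alternations

Fix numbers $N_1,\dots,N_D>0$, and numbers $1\le\ell_d\le w_d$ for $d\ge2$. A *pinned facet* is a set
$$F=\{\xi\}\times\prod_{d\ge2}[\alpha_d,\beta_d]\subset\prod_d[N_d,4N_d],\qquad\ell_d\le\beta_d-\alpha_d\le2\ell_d,$$
with two properties:

1. The function $u$ is nonzero at the corners of $F$ and takes both signs there.
2. For each corner $v$ there are $t,t'\in(0,w_2]$ such that $u(v+te_2)$ and $u(v-t'e_2)$ have the sign opposite to $u(v)$.

**Lemma 3:** Let $s=2^{D+23}\max_{d\ge2}w_d^2/N_d$. For each $y$, the set of $\tau$ for which $e^\tau y$ lies in a pinned facet is covered by $K=K(D)$ intervals of length $8s$.

*Proof.* The set lies in an interval of length $\log4$, so we may assume $s\le\frac12$. Then $w_d\le2^{-D-24}N_d$ for $d\ge2$.

Call two points $x,x'$ of the positive orthant *close* if $x_1=x_1'$ and, for $d\ge2$, we have $x_d,x_d'\ge N_d/2$ and $|x_d-x_d'|\le20w_d$. Put $s'=2^{1-D}s$. Applying Lemma 2(a) in coordinates $2,\dots,D$ in turn gives
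$$\Delta(x',s')\le C\Delta(x,s)\qquad\text{for close }x,x'. \tag{4}$$

*The value near a pinned facet is bounded by the local drop.* Let $F^+$ be obtained from $F$ by extending its $d$th side by $8\ell_d$ at both ends, for each $d\ge2$. Any two points of $F^+$ are close. Fix $x\in F^+$. By (4) and Lemma 2(b), $u$ is within $C\Delta(x,s)$ of an affine function on every segment $x'+[-20w_d,20w_d]e_d$ with $x'\in F^+$ and $d\ge2$.

Property 2 now gives $|u(v)|\le C\Delta(x,s)$ at each corner $v$ of $F$. An affine function bounded by $B$ at $\alpha_d$ and $\beta_d$ is bounded by $17B$ on the extended side. So we can pass from the corners to all of $F^+$ one coordinate at a time, and obtain
$$|u(x)|\le C\Delta(x,s)\qquad(x\in F^+). \tag{5}$$

*Two comparison rays.* Suppose $e^\tau y$ meets pinned facets $F_j$ at times $\tau_0<\dots<\tau_{2L+1}$, with gaps of at least $4s$. Choose $y^+$ so that $e^{\tau_{2L+1}}y^+$ is a corner of $F_{2L+1}$ at which $u>0$. Choose $y^-$ so that $e^{\tau_0}y^-$ is a corner of $F_0$ at which $u<0$.

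For $\tau\in[\tau_0,\tau_{2L+1}]$, the points $e^\tau y^\pm$ agree with $e^\tau y$ in the first coordinate and differ from it by at most $8\ell_d$ in the $d$th. So they are close to each other, and they lie in $F_j^+$ at time $\tau_j$. On this time interval,
$$a(\tau)=u(e^\tau y^+)\quad\text{and}\quad b(\tau)=-u(e^\tau y^-)$$
are positive, $a$ is non-increasing, and $b$ is non-decreasing.

By (5), $a(\tau_j+s)\le a(\tau_j)\le C\big(a(\tau_j-s)-a(\tau_j+s)\big)$, and symmetrically for $b$. With $\lambda=C/(C+1)<1$, this gives
$$a(\tau_j+s)\le\lambda\,a(\tau_j-s),\qquad b(\tau_j-s)\le\lambda\,b(\tau_j+s)\qquad(1\le j\le2L).$$
Let $t_0,t_1,t_2$ be the midpoints of $[\tau_0,\tau_1]$, $[\tau_L,\tau_{L+1}]$ and $[\tau_{2L},\tau_{2L+1}]$, and put $\mu=\lambda^L$. Then
$$a(t_1-s)\le\mu\,a(t_0),\qquad b(t_1+s)\le\mu\,b(t_2).$$

For $[t,t']\subset[t_0,t_2]$, sum (4) over the times $t,t+s',t+2s',\dots$ that lie in $[t,t']$. The windows of radius $s'$ cover $[t,t']$, and those of radius $s$ have bounded overlap. Using the positivity of $a$ and $b$, we get
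$$a(t)-a(t')\le C\,b(t'+s),\qquad b(t')-b(t)\le C\,a(t-s).$$
Consequently
$$(1-\mu)a(t_0)\le a(t_0)-a(t_1)\le C\mu\,b(t_2),\qquad(1-\mu)b(t_2)\le b(t_2)-b(t_1)\le C\mu\,a(t_0).$$
The constant $C$ does not depend on $L$, so these inequalities are contradictory for a large $L=L(D)$.

Hence every $4s$-separated set of meeting times has at most $2L+1$ elements. A maximal such set gives the required cover. ∎

### A.8 Checkerboards Need an Extra Dimension (Prop. 4)

We may assume that $a=0$, that $M$ is large, and that $n_d\le M^{D+1}$ for all $d$.

**Step 1: Blocks.** After reflections, at least $(M-1)/2$ consecutive grid values on each axis are positive. Form from them $B=\lfloor(M-1)/24\rfloor$ disjoint blocks of 12 consecutive values. Call a product of $D$ blocks *correct* if it contains no exceptional point. For small $\eta$, at least $\frac34B^D$ products are correct. We keep only blocks that occur in some correct product.

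Let $p_0<\dots<p_{11}$ be such a block on axis $d$. The sign of $u$ alternates along it on some line parallel to that axis. So each of $(p_3,p_5)$ and $(p_5,p_7)$ contains an integer, and $p_8-p_3>1$.

For a large constant $C_1$, put $W_d=C_1n_d/M$. Discard:

- the blocks with $p_{11}-p_0>W_d$, of which there are at most $M/C_1$;
- the blocks with $p_0<M/C_1$, of which there are at most $M/C_1+1$;
- the remaining blocks with $p_{11}>2p_0$, of which there are at most $\log_2n_d\le(D+1)\log_2M$.

For $C_1$ large and then $M$ large, this removes at most $B/(4D)$ blocks per axis. At least $B^D/2$ correct products survive. In particular $W_d\ge1$.

**Step 2: Types.** For a surviving block, put $I_j=[p_j,p_{11-j}]$. Since $1<|I_3|\le|I_0|\le W_d$, some $j\in\{1,2,3\}$ has $|I_{j-1}|\le W_d^{1/3}|I_j|$. Fix such a $j$ and call $I_j$ the *core* of the block.

The *type* of the block is the pair of powers of two $(N_d,\ell_d)$ with $N_d\le p_0<2N_d$ and $\ell_d\le|I_j|<2\ell_d$. The block then lies in $[N_d,4N_d]$. Put $w_d=2W_d^{1/3}\ell_d$, so that $w_d\ge|I_{j-1}|$.

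We have $n_d/(2W_d)<N_d\le n_d$ and $1\le\ell_d\le W_d$. So each of $N_d$ and $\ell_d$ takes $O(\log2W_d)$ values. Since $\log^2(2W)\le CW$ and $W^{1/3}\log(2W)\le C\sqrt W$ for $W\ge1$, summing over the types on axis $d$ gives
$$\sum\frac{N_d}{\ell_d}\le4n_d,\qquad\sum1\le\frac{Cn_d}M,\qquad\sum W_d^{1/3}\sqrt{N_d}\le\frac{Cn_d}{\sqrt M}. \tag{6}$$

**Step 3: Counting one type.** Fix a type on each axis, and relabel the axes so that $w_d^2/N_d$ is non-increasing in $d$. To each surviving correct product of these types, assign the facet
$$\{\text{left endpoint of the first core}\}\times\prod_{d\ge2}(\text{$d$th core}).$$
This facet is pinned. Indeed, the indices $j$ and $11-j$ have opposite parity, and the grid neighbors of both endpoints of $I_j$ lie in $I_{j-1}$.

These facets are disjoint, and their distinct first coordinates are at least $\ell_1$ apart. So the times at which a ray $e^\tau y$ meets them are at least $\ell_1/(4N_1)$ apart. By Lemma 3, each ray meets at most $C(1+sN_1/\ell_1)$ of them, where
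$$s=\frac{Cw_2^2}{N_2}\le\frac{Cw_1w_2}{\sqrt{N_1N_2}}.$$

Parametrize rays by $(\log(y_d/y_1))_{d\ge2}$, with Lebesgue measure. The rays that meet $\prod_d[N_d,4N_d]$ have measure at most $C$. The rays that meet a given facet have measure
$$\prod_{d\ge2}\log\frac{\beta_d}{\alpha_d}\ge\prod_{d\ge2}\frac{\ell_d}{4N_d}.$$
Hence the number of facets is at most
$$C\Big(1+\frac{sN_1}{\ell_1}\Big)\prod_{d\ge2}\frac{N_d}{\ell_d}\ \le\ C\prod_{d\ge2}\frac{N_d}{\ell_d}+C(W_1W_2)^{1/3}\sqrt{N_1N_2}\prod_{d\ge3}\frac{N_d}{\ell_d}.$$

**Step 4: Summing.** Sum this bound over all types and all $D!$ orderings of the axes. By (6), each of its two terms contributes at most $CM^{-1}\prod_dn_d$. Thus $B^D/2\le CM^{-1}\prod_dn_d$, which is the claim. ∎

### A.9 A Unimodal Target Contains Checkerboards (Prop. 5)

Let $\Omega=[\frac12,1]^D$, and let $H$ be the convex hull of $\Omega\cup\{0\}$. Put $\nu=2M(1,\dots,1,-(D-1))$, and define on $H$
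$$\Phi(x)=\cos\Big(\pi\sum_d\nu_d\log x_d\Big),\qquad f(x)=-\frac{\kappa_0}M\min(2\|x\|_\infty,1)\big(1+\Phi(x)\big),$$
with $f(0)=0$.

Since $\sum_d\nu_d=0$, the function $\Phi$ is constant on rays, so $f$ is unimodal about $0$. On $H$ we have $\|x\|_\infty\le2x_d$ for every $d$, so $f$ is 1-Lipschitz for a small $\kappa_0=\kappa_0(D)$. By A.1, it extends to a member of $\mathcal U$. On $\Omega$ it equals $-(\kappa_0/M)(1+\Phi)$.

For $t\in[0,1/(3D)]^D$ and $i\in\{0,\dots,M-1\}^D$, define $x(i,t)\in\Omega$ by
$$x_d=\exp\big(-(i_d+t_d)/|\nu_d|\big).$$
Then $(-1)^{i_1+\dots+i_D}\Phi(x(i,t))\ge\frac12$. The map $(i,t)\mapsto x(i,t)$ is injective, with Jacobian in $t$ at least $M^{-D}/C$ in absolute value. So if $\|h-f\|_1\le\varepsilon$, some $t$ satisfies
$$\sum_i|h-f|(x(i,t))\le CM^D\varepsilon.$$

On the grid for this $t$, the error is below $\kappa_0/(2M)$ at all but $CM^{D+1}\varepsilon$ points. Wherever it is, $h+\kappa_0/M$ has the checkerboard sign of $-\Phi$. Take $M=\lfloor\kappa_1/\varepsilon\rfloor$ with $C\kappa_1\le\eta$. The calibrators map this grid to a grid, and the proof of Prop. 4 uses only the alternation of signs. So $h$ has size at least $\kappa M^{D+1}$. ∎

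### A.10 Regular Calibrators Give No Saving (Prop. 6)

The upper bound is Prop. 1. For the lower bound, constants may depend on $\Lambda$. Take $f$ from A.9 with $M=\lfloor\kappa_1/\varepsilon\rfloor$, where $\kappa_1$ is small, and suppose $\|h-f\|_1\le\varepsilon$.

Choose a cube $Q\subset\Omega$ of side $\frac18$ on which $|x_d-\hat x_d|\ge\frac18$ for all $d$. Let $Q'$ be the concentric cube of half the side. After reflections, $c(Q)=\prod_d[\alpha_d,\beta_d]$ lies in the positive orthant. The numbers $\alpha_d$ and $\beta_d-\alpha_d$, and the absolute slopes of $c_d$, are all comparable to $\beta_d\le n_d$. So $c$ carries Lebesgue measure on $Q$ to a measure comparable to the dilation-invariant measure $d\mu=dy/\prod_dy_d$.

Choose a cutoff $\chi\ge0$ that equals $1$ on $c(Q')$, is $C$-Lipschitz in logarithmic coordinates, and has its support inside $c(Q)$ at logarithmic distance at least $s_0$ from the boundary. Here $s_0\in(0,\frac12]$ is a constant. For $s\le s_0$,
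$$\int_{Q'}\Delta(c(x),s)\,dx\le C\int\big(\chi(e^sy)-\chi(e^{-s}y)\big)u(y)\,d\mu\le Cs\|h\|_{L^1(Q)}\le\frac{Cs}M. \tag{7}$$

Fix $d$. For $x\in Q'$, obtain $x^\pm$ by multiplying $x_d$ by $e^{\pm1/|\nu_d|}$. For large $M$ these points lie in $Q$, and $\Phi(x^\pm)=-\Phi(x)$. Write $c(x)=\lambda c(x^-)+(1-\lambda)c(x^+)$ with $\lambda=\lambda(x)\in[0,1]$, and put
$$E(x)=|h(x)-\lambda h(x^-)-(1-\lambda)h(x^+)|.$$
The same expression for $f$ equals $2\kappa_0|\Phi(x)|/M$. Since $\|h-f\|_1\le\kappa_1/M$, for small $\kappa_1$ we have $E\ge\kappa_0/(2M)$ on a subset of $Q'$ of measure at least $1/C$.

Now $E(x)=0$ unless an integer lies between $c_d(x_d^-)$ and $c_d(x_d^+)$. That happens on a set of measure at most $C(\beta_d+1)/M$. Hence $\beta_d\ge M/C$ for large $M$.

We can therefore take $w=C\beta_d/M\ge1$ with $c(x^\pm)$ within $w$ of $c(x)$. Put $s=2^{13}w^2/\alpha_d$. If $s\le s_0$, Lemma 2(b) gives $E(x)\le258\,\Delta(c(x),s)$, and then (7) forces $s\ge1/C$. So in either case $s$ is bounded below by a constant. Since $s\le C\beta_d/M^2$, we get $n_d\ge M^2/C$ for every $d$. ∎

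### A.11 Polar Lattices Attain the Unconstrained Rate (Prop. 7)

Along a ray, the second argument of $T$ is fixed. So $u$ is a fixed convex combination of non-increasing PLFs of $\|y\|_\infty$, and it is unimodal. The parameter bound follows by counting the $2D$ faces of the cube separately.

Let $f\in\mathcal U$ be unimodal about $x^*$, and extend it by A.1. Fill the table with samples of $(r,\omega)\mapsto f(x^*+r\omega)$. These satisfy the constraints. The sampled function is $D$-Lipschitz in $r$ and 1-Lipschitz in each of the $D-1$ free coordinates of a face. So the interpolation error is at most $(2D-1)/(2m)\le D/m$. Take $c(x)=x-x^*$. ∎

## Appendix B: Open Questions

An ensemble of unimodal lattices on a common grid, with shared calibrators, is itself a unimodal lattice. Our lower bounds therefore apply to its grid. They do not count its parameters, and the best parameter count for targets with low-order interactions remains open.

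The construction in Prop. 3 uses one long axis. We do not know the exact $L^p$ rate when all axes must have the same number of keypoints.

Finally, Zhao et al. allow a further invertible layer between the calibrators and the lattice. A linear layer can align one ridge with the grid. It would be useful to know how large such a layer must be to recover $O(\varepsilon^{-D})$ for all of $\mathcal U$.
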